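# Robust Consensus of Hierarchical Clustering Methods for Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which robust hierarchical clustering methods for directed networks can be obtained by combining the dendrograms of other methods. Robustness is meant in the sense of Carlsson, Mémoli, and Segarra: excisiveness, linear scale preservation, and stability. We call a method a consensus of an ensemble of methods if its output is a function of theirs, and we place no condition on this function. Our main result is that, for every finite ensemble of robust methods, the robust consensus methods are exactly the weighted joins, which rescale the output ultrametrics, take their minimum, and apply single linkage. In particular, averaging two different robust methods never gives a robust method. The same form is forced, after including limits of members, for ensembles that are infinite or not excisive. It also gives the best possible approximation to a robust method that is not a consensus. Finally, we show that repairing a non-excisive method by repeated re-clustering takes linearly many rounds in the worst case.

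## 1. Introduction

On undirected networks, the axioms of value and transformation leave single linkage as the only hierarchical clustering method. On directed networks they leave infinitely many, called admissible, which lie between reciprocal and nonreciprocal clustering [2]. A common response to an abundance of methods is to run several of them and combine the results, often with the stated aim of gaining robustness [5, 15]. Two such combinations, grafting and convex combination, were introduced for directed networks in [3] and shown to be admissible.

Carlsson, Mémoli, and Segarra [1] gave robustness a precise meaning as the conjunction of excisiveness, linear scale preservation, and stability. They observed that the reciprocal and nonreciprocal methods are robust but that their graft is not. This could be a defect of that particular construction, and it leads us to ask: *given some clustering methods, which robust methods can be computed from their dendrograms?* We answer this question for every choice of admissible, linear scale preserving methods.

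**Contributions.** We obtain three results.

i) We characterize the robust methods whose output is determined by the outputs of a given ensemble (Theorem 5.1). They are weighted joins, in which each member can impose a merge and none can veto one. For instance, the reciprocal, nonreciprocal, and semi-reciprocal dendrograms together determine only a one-parameter family of robust methods.

ii) We prove a sharp approximate version (Theorem 5.2). No procedure that reads the dendrograms of an ensemble approximates a robust method with a smaller worst-case factor than an explicit formula of the same type.

iii) We show that a method which is not excisive can be made so by re-clustering its clusters repeatedly, and that for every such method this takes $\Theta(n)$ rounds on some networks with $n$ nodes (Theorem 6.2).

**Related work.** The closest results within the present framework concern individual constructions. Besides [1, 3], Mémoli and Pinto [10] note that pooling collections of representers corresponds to taking unions of the associated functors. Kuroda et al. [8] study the refinement order on methods, and the preprocessing of inputs, for symmetric data under different axioms.

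The axiomatic theory of consensus has a long history. Mirkin [11] and Fishburn and Rubinstein [4] showed that unanimity and Arrow's independence axiom force a consensus of partitions to be the intersection of a fixed subfamily. Leclerc [9] treated valued relations, including ultrametrics, and Neumann and Norton [13] characterized the join as well as the intersection. Our setting differs from this literature in two ways:

- No axiom is imposed on the consensus rule. We only ask that the resulting clustering method be admissible and robust.
- The ensemble is fixed. The rule is tested only on the dendrograms that this ensemble actually produces, and these may be strongly dependent.

Our notion of consensus is an instance of what database theory calls determinacy of a query by views [12]. The idea of rebuilding an input from witnesses for its views comes from that field. Products and the replacement of edges by gadgets are standard tools for graph homomorphisms [6]. The limits that appear for infinite ensembles are analogous to the invisible dictators of Kirman and Sondermann [7].

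**Paper outline.** Section 2 fixes the framework, and Section 3 defines consensus methods and weighted joins. Section 4 constructs pairs of networks that an ensemble cannot distinguish. Section 5 contains the characterization and its consequences, and Section 6 treats re-clustering. The longer proofs are in the appendix.

## 2. Preliminaries

A network $N=(X,A_N)$ consists of a finite set $X$ and a dissimilarity $A_N:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Neither symmetry nor the triangle inequality is assumed. We write $N|_B$ for the subnetwork induced on $B\subseteq X$, and $\alpha*N:=(X,\alpha A_N)$ for $\alpha>0$. A map $\phi$ from $N$ to $N'$ is *dissimilarity reducing*, or simply *reducing*, if $A_{N'}(\phi(x),\phi(x'))\le A_N(x,x')$ for all $x,x'$.

A hierarchical clustering method $\mathcal H$ assigns to each network $N$ an ultrametric $u^{\mathcal H}_N$ on $X$, or equivalently a dendrogram. The *clusters at resolution* $\delta$ are the classes of the equivalence relation $u_N^{\mathcal H}(x,x')\le\delta$. For a symmetric function $\lambda:X\times X\to[0,\infty]$ vanishing exactly on the diagonal, single linkage is given by

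$$\mathrm{SL}(\lambda)(x,x'):=\min_{x=x_0,\dots,x_l=x'}\ \max_i\lambda(x_i,x_{i+1}).$$

Every ultrametric bounded above by $\lambda$ is bounded above by $\mathrm{SL}(\lambda)$.

### 2.1. Admissible methods

A method $\mathcal H$ is *admissible* [2] if it obeys two axioms.

*(A1) Axiom of Value.* The two nodes of a network with dissimilarities $\alpha$ and $\beta$ merge at resolution $\max(\alpha,\beta)$.

*(A2) Axiom of Transformation.* If $\phi$ is reducing from $N$ to $N'$, then $u^{\mathcal H}_{N'}(\phi(x),\phi(x'))\le u^{\mathcal H}_N(x,x')$ for all $x,x'$.

Comparing $N$ with two-node networks gives, for $x\ne x'$,

$$\min_{y\ne y'}A_N(y,y')\ \le\ u^{\mathcal H}_N(x,x')\ \le\ \max\big(A_N(x,x'),A_N(x',x)\big).\tag{2.1}$$

The cost of a directed chain is the largest dissimilarity along it. For $t\ge2$, let $A^{(t)}_N(x,x')$ be the least cost of a chain from $x$ to $x'$ with at most $t$ nodes. The *semi-reciprocal* method $\mathcal H^{\mathrm{SR}(t)}$ applies single linkage to $\max(A_N^{(t)}(x,x'),A_N^{(t)}(x',x))$. The case $t=2$ is *reciprocal* clustering $\mathcal H^{\mathrm R}$, and allowing chains of any length gives *nonreciprocal* clustering $\mathcal H^{\mathrm{NR}}$. These methods are admissible [2, 3], and every admissible method satisfies $u^{\mathrm{NR}}_N\le u^{\mathcal H}_N\le u^{\mathrm R}_N$ [2, Theorem 4].

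### 2.2. Robust methods

A correspondence between networks $N$ and $N'$ is a relation $R$ between their node sets that projects onto both. Its distortion is the maximum of $|A_N(x,x')-A_{N'}(y,y')|$ over $(x,y),(x',y')\in R$. The distance $d_{\mathcal N}(N,N')$ is half the least distortion of a correspondence. Following [1], we call an admissible method *robust* if it has the next three properties.

*(P1) Excisiveness.* If $B$ is a cluster of $u_N^{\mathcal H}$ at some resolution, then $u^{\mathcal H}_{N|_B}$ is the restriction of $u^{\mathcal H}_N$ to $B$.

*(P2) Linear Scale Preservation.* For all $N$ and $\alpha>0$ we have $u^{\mathcal H}_{\alpha*N}=\alpha\,u^{\mathcal H}_N$.

*(P3) Stability.* The map $N\mapsto(X,u^{\mathcal H}_N)$ is Lipschitz with respect to $d_{\mathcal N}$.

Examples arise from *representers*, which are networks whose dissimilarities may be left partly undefined. Given a collection $\Omega$ of representers, let $\lambda^\Omega(x,x')$ be the infimum of those $\alpha$ for which some $\alpha*\omega$, with $\omega\in\Omega$, has a reducing map to $N$ whose image contains $x$ and $x'$. The method represented by $\Omega$ outputs $\mathrm{SL}(\lambda^\Omega)$ [1]. We use representers only for illustration. Our theorems are proved directly from the axioms.

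## 3. Consensus methods

We first define the most general way of combining methods (Section 3.1) and then a particular one that preserves robustness (Section 3.2).

### 3.1. Ensembles

An *ensemble* $\mathcal E$ is a nonempty, possibly infinite, collection of admissible methods. Two networks on the same node set are *$\mathcal E$-indistinguishable* if each $\mathcal K\in\mathcal E$ outputs the same ultrametric on both.

*(C1) Consensus.* An admissible method $\mathcal H$ is a *consensus* of $\mathcal E$ if $u^{\mathcal H}_N=u^{\mathcal H}_{N'}$ whenever $N$ and $N'$ are $\mathcal E$-indistinguishable.

Equivalently, $u^{\mathcal H}_N=\Phi\big((u^{\mathcal K}_N)_{\mathcal K\in\mathcal E}\big)$ for some function $\Phi$. This function may use the whole shape of every dendrogram, and we do not assume that it is monotone, continuous, or computable.

For a finite ensemble $\mathcal H_1,\dots,\mathcal H_m$ with outputs $u^1,\dots,u^m$, one example is the *strict consensus* $\max_ju^j$, which merges two nodes once all members do. Another is the *convex combination* $\mathrm{SL}(\theta u^1+(1-\theta)u^2)$ of [3]. Both inherit (A1), (A2), and (P2) from the members. Excisiveness is more delicate.

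**Example 3.1.** Consider three nodes with $A(x,y)=A(y,z)=A(z,x)=1$, $A(y,x)=3$, and $A(z,y)=A(x,z)=7$. Nonreciprocal clustering merges all nodes at $1$. Reciprocal clustering merges $x$ and $y$ at $3$ and adds $z$ at $7$. Their average therefore forms the cluster $\{x,y\}$ at resolution $2$ and adds $z$ at $4$. On its own, however, $\{x,y\}$ merges only at $3$. The average violates (P1) because it uses evidence supplied by $z$ while leaving $z$ out of the cluster.

To handle infinite ensembles, we give methods the topology of pointwise convergence of the numbers $u^{\mathcal K}_N(x,x')$. By (2.1), each of these numbers, for $x\neq x'$, ranges in a compact interval of positive reals. The ultrametric inequalities, (A1), (A2), and (P2) are closed conditions. By Tychonoff's theorem, the closure $\overline{\mathcal E}$ is thus a compact ensemble, and its members satisfy (P2) if those of $\mathcal E$ do. Networks that are $\mathcal E$-indistinguishable are also $\overline{\mathcal E}$-indistinguishable. A finite ensemble is its own closure.

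### 3.2. Weighted joins

The failure in Example 3.1 is avoided if a member that contributes to a merge brings its whole cluster along.

*(C2) Weighted Join.* A method $\mathcal H$ is a *weighted join* of $\mathcal E$ if there are weights $c_{\mathcal K}\in[1,\infty]$, at least one of them equal to $1$, such that for every network $N$

$$u^{\mathcal H}_N=\mathrm{SL}\Big(\inf_{\mathcal K\in\mathcal E}c_{\mathcal K}\,u^{\mathcal K}_N\Big).\tag{3.1}$$

Here $\infty\cdot0=0$, so members of infinite weight are ignored. For a finite ensemble, the partition at resolution $\delta$ is the finest common coarsening of the partitions that the members produce at the resolutions $\delta/c_{\mathcal K}$. If $\mathcal H_j$ is represented by $\Omega_j$, then (3.1) is represented by the union of the collections $c_j^{-1}*\Omega_j$ with $c_j<\infty$.

**Proposition 3.2.** *Every weighted join of a finite ensemble of robust methods is admissible and robust.*

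The proof is in Appendix A.1.

## 4. Indistinguishable networks

To show that there are no other robust consensus methods, we need different networks on which a given ensemble produces exactly the same dendrograms. We know nothing about the members beyond the axioms, so the construction must be controlled by reducing maps alone.

### 4.1. Products and connectors

The *product* $N\times W$ of two networks has the product node set and the dissimilarity $\max(A_N(x,x'),A_W(w,w'))$ from $(x,w)$ to $(x',w')$.

**Proposition 4.1.** *Every admissible method $\mathcal K$ satisfies*

$$u^{\mathcal K}_{N\times W}\big((x,w),(x',w')\big)=\max\big(u^{\mathcal K}_N(x,x'),\,u^{\mathcal K}_W(w,w')\big).$$

*Proof.* The two projections are reducing, which gives the lower bound. The maps $y\mapsto(y,w)$ and $v\mapsto(x',v)$ are also reducing. The upper bound follows from these and the strong triangle inequality through $(x',w)$. ∎

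A *connector* is a triple $C=(W,a,b)$, where $W$ is a network and $a\ne b$ are two of its nodes, called *terminals*. We write $u^{\mathcal K}(C):=u^{\mathcal K}_W(a,b)$. The connector is *compatible* with a pair $(x,x')$ of distinct nodes of $N$ if some reducing map from $W$ to $N$ sends $a$ to $x$ and $b$ to $x'$. Any connector can be made compatible by passing to $C':=(N\times W,(x,a),(x',b))$, and then

$$u^{\mathcal K}(C')=\max\big(u^{\mathcal K}_N(x,x'),\,u^{\mathcal K}(C)\big).\tag{4.1}$$

### 4.2. Replacing a network by ears

Let $C=(W,a,b)$ be compatible with $(x,x')$. An *ear* with connector $C$ consists of five copies $W^1,\dots,W^5$ of $W$ glued in series:

$$x=p_0\ \overset{W^1}{\text{———}}\ p_1\ \overset{W^2}{\text{———}}\ p_2\ \overset{W^3}{\text{———}}\ p_3\ \overset{W^4}{\text{———}}\ p_4\ \overset{W^5}{\text{———}}\ p_5=x'.$$

The terminals of $W^i$ are the *junctions* $p_{i-1}$ and $p_i$. Junctions of even index play the role of $a$, and those of odd index play the role of $b$. All nodes of the ear other than $x$ and $x'$ are new. We call $p_1,\dots,p_4$ the *inner* junctions.

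Attach finitely many ears to $N=(X,A_N)$, possibly several to the same pair, and let $\hat X$ be the resulting node set. Fix a number $M$ larger than every dissimilarity of $N$ and of the connectors. We define two networks on $\hat X$.

- In $N^\circ$, two nodes of a common copy $W^i$ have the dissimilarities of that copy. All other pairs of distinct nodes, including those in $X$, have dissimilarity $M$.
- The network $N^\bullet$ agrees with $N^\circ$, except that it carries the original dissimilarity $A_N$ on $X\times X$.

**Proposition 4.2.** *Let $\mathcal K$ be admissible, and let $\hat u$ be its output on either $N^\bullet$ or $N^\circ$.*

*(i) On $X\times X$ we have $\hat u\ge u^{\mathcal K}_N$, with equality in the case of $N^\bullet$.*

*(ii) In an ear with connector $C$, we have $\hat u(p_0,p_i)\le u^{\mathcal K}(C)$ for all $i$. If $p_i$ is an inner junction and $z\neq p_i$ is a node of $X$ or a junction of any ear, then $\hat u(p_i,z)\ge u^{\mathcal K}(C)$.*

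*(iii) Suppose that every two distinct nodes $x,x'\in X$ are joined by an ear whose connector satisfies $u^{\mathcal K}(C)\le u^{\mathcal K}_N(x,x')$. Then $u^{\mathcal K}_{N^\bullet}=u^{\mathcal K}_{N^\circ}$ on all of $\hat X\times\hat X$.*

The proof is in Appendix A.2. Part (iii) says that suitable ears hide from $\mathcal K$ whether the original network is present at all. Excisiveness enters only through the next statement.

**Proposition 4.3.** *Let $\mathcal H$ be admissible and excisive, and let $0<\delta<M$. If $x,x'\in X$ satisfy $u^{\mathcal H}_{N^\circ}(x,x')\le\delta$, then they are joined by a sequence of ears whose connectors all satisfy $u^{\mathcal H}(C)\le\delta$.*

*Proof.* Let $B$ be the cluster of $x$ in $N^\circ$ at resolution $\delta$. Form a graph on $B$ by joining two nodes when they lie in a common copy. If this graph were disconnected, then $N^\circ|_B$ would have a reducing map onto the two-node network with both dissimilarities equal to $M$. By (A1) and (A2), the output on $N^\circ|_B$ would take a value of at least $M>\delta$, contradicting (P1).

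Hence the graph contains a simple path from $x$ to $x'$. Between consecutive visits to $X$, this path runs from one end of an ear to the other, and so passes through its inner junctions. These junctions lie in $B$, so Proposition 4.2(ii) gives $u^{\mathcal H}(C)\le\delta$ for that ear. ∎

As a first application, we show that every consensus rule is automatically monotone. This is special to the present setting: for conjunctive queries and views, determinacy does not imply monotonicity [12].

**Proposition 4.4.** *Let $\mathcal H$ be a consensus of an ensemble $\mathcal E$, and let $\phi$ be any map from the nodes of $N$ to those of $N'$. If the inequalities $u^{\mathcal K}_{N'}(\phi(x),\phi(x'))\le u^{\mathcal K}_N(x,x')$ hold for all $x,x'$ and all $\mathcal K\in\mathcal E$, then they also hold for $\mathcal H$.*

*Proof.* Join each pair $x\ne x'$ by an ear with connector $(N\times N',(x,\phi(x)),(x',\phi(x')))$. By Propositions 4.1 and 4.2(iii), the networks $N^\bullet$ and $N^\circ$ are $\mathcal E$-indistinguishable. The second projections on the copies extend $\phi$ to a reducing map from $N^\circ$ to $N'$. Therefore

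$$u^{\mathcal H}_{N'}(\phi(x),\phi(x'))\le u^{\mathcal H}_{N^\circ}(x,x')=u^{\mathcal H}_{N^\bullet}(x,x')=u^{\mathcal H}_N(x,x').\qquad∎$$

## 5. A characterization of robust consensus

We can now state our main result.

**Theorem 5.1.** *Let $\mathcal E$ be an ensemble of linear scale preserving methods, and let $\mathcal H$ be an admissible method satisfying (P1) and (P2). Then $\mathcal H$ is a consensus of $\mathcal E$ if and only if it is a weighted join of $\overline{\mathcal E}$.*

*In particular, the robust consensus methods of a finite ensemble of robust methods are exactly its weighted joins.*

Theorem 5.1 is the exact case of a quantitative statement. For $\mathcal H$ and $\mathcal E$ as in the theorem, whether or not $\mathcal H$ is a consensus, define

$$c_{\mathcal K}:=\sup_C\frac{u^{\mathcal H}(C)}{u^{\mathcal K}(C)}\in[1,\infty],\qquad u^\vee_N:=\mathrm{SL}\Big(\inf_{\mathcal K\in\overline{\mathcal E}}c_{\mathcal K}\,u^{\mathcal K}_N\Big),\tag{5.1}$$

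where the supremum runs over all connectors. Thus $c_{\mathcal K}$ is the least constant for which $u^{\mathcal H}\le c_{\mathcal K}u^{\mathcal K}$ holds on every network.

**Theorem 5.2.** *Let $\mathcal E$ and $\mathcal H$ be as in Theorem 5.1, and let $1\le\rho<\infty$. The following are equivalent.*

*(a) There is a function $\Phi$ such that $u^{\mathcal H}_N\le\Phi\big((u^{\mathcal K}_N)_{\mathcal K\in\mathcal E}\big)\le\rho\,u^{\mathcal H}_N$ for every network $N$.*

*(b) We have $u^{\mathcal H}_N\le u^\vee_N\le\rho\,u^{\mathcal H}_N$ for every network $N$.*

Both theorems are proved in Appendix A.3, which also shows that the weights in Theorem 5.1 can be taken to be those of (5.1). Each weight is found by comparing $\mathcal H$ with a single member. Theorem 5.2 therefore says that, in the worst case, nothing is gained by inspecting where the members agree or how their dendrograms interleave.

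### 5.1. Consequences for standard consensus rules

**Corollary 5.3.** *Let $\mathcal H_1,\dots,\mathcal H_m$ be admissible and linear scale preserving.*

*(i) For every consensus $\mathcal H$ satisfying (P1) and (P2), there is an index $j$ such that $u^{\mathcal H}\le u^j$ on all networks.*

*(ii) The strict consensus is excisive only if it coincides with one of the $\mathcal H_j$.*

*(iii) For $0<\theta<1$, the convex combination $u^\theta:=\mathrm{SL}(\theta u^1+(1-\theta)u^2)$ is excisive only if $\mathcal H_1=\mathcal H_2$.*

*Proof.* For (i), take a member of weight $1$. Part (ii) follows from (i).

For (iii), suppose that $u^\theta$ is excisive, so that $u^\theta=\mathrm{SL}(\min(c_1u^1,c_2u^2))$. We claim that $c_1=1$ implies $u^2\le u^1$ on all networks. Otherwise $\delta:=u^1(x,x')<u^2(x,x')$ in some network. Let $S$ be the $\mathcal H_2$-cluster of $x$ at resolution $\delta$. Choose $s\in S$ and $s'\notin S$ minimizing $u^1(s,s')$, and call this minimum $\mu$. Then $\mu\le\delta$, and every pair separated by $S$ has $u^1\ge\mu$ and $u^2>\mu$. Hence $u^\theta(s,s')>\mu=u^1(s,s')$, which contradicts $c_1=1$.

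By symmetry we may assume that $c_1=1$. Suppose that $\mathcal H_1\ne\mathcal H_2$. The claim and its mirror image show that $c_2>1$ and that $r(N):=\max_{x\ne x'}u^1_N(x,x')/u^2_N(x,x')$ exceeds $1$ for some $N$.

By (A2) and (P2), changing the dissimilarities by factors in $[1/\alpha,\alpha]$ changes the outputs by factors in the same interval, so $r$ is continuous on each node set. Moreover, $r=1$ when all off-diagonal dissimilarities are equal. Hence some network has $1<r(N)<c_2$. On this network the weighted join equals $u^1$, whereas $u^\theta\le\theta u^1+(1-\theta)u^2<u^1$ at some pair. This is a contradiction. ∎

Part (i) is a dictatorship theorem. One fixed member can force any merge, on any network, even when all the others oppose it.

### 5.2. The semi-reciprocal ensemble

Consider the infinite ensemble $\mathcal E_{\mathrm{SR}}:=\{\mathcal H^{\mathrm{SR}(t)}:t\ge2\}$. Since $u_N^{\mathrm{SR}(t)}=u_N^{\mathrm{NR}}$ for $t\ge|X|$, its closure adds only $\mathcal H^{\mathrm{NR}}$. Its outputs also determine all grafts and convex combinations of these methods.

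**Corollary 5.4.** *The robust consensus methods of $\mathcal E_{\mathrm{SR}}$ are exactly the methods $\mathcal H^c$, for $1\le c\le\infty$, with outputs*

$$\mathrm{SL}\big(\min(u^{\mathrm R},\,c\,u^{\mathrm{NR}})\big).$$

*Proof.* The methods $\mathcal H^{\mathrm R}$ and $\mathcal H^{\mathrm{NR}}$ are robust [1, Section 3], so each $\mathcal H^c$ is a robust consensus by Proposition 3.2.

Conversely, let $\mathcal H$ be a robust consensus, and let $c_t$ be the weight that (5.1) assigns to $\mathcal H^{\mathrm{SR}(t)}$. Then $1=c_2\le c_3\le\cdots$, and the weight of $\mathcal H^{\mathrm{NR}}$ is $\sup_tc_t$. It suffices to show that $c_t=c_{t+1}$ for $t\ge3$.

Suppose that $c_t<c_{t+1}$, and pick $\beta>c_t$. Take a directed cycle on $2t-2$ nodes with dissimilarity $1$ along the cycle and $\beta$ on all other ordered pairs of distinct nodes. For $s<t$, the method $\mathcal H^{\mathrm{SR}(s)}$ merges nothing below $\beta$. For $s=t$, it merges antipodal nodes at $1$ and nothing else below $\beta$. The remaining members contribute values of at least $c_{t+1}$ to (3.1). Thus the clusters of $\mathcal H$ at resolution $c_t$ are the antipodal pairs. On its own such a pair merges at $\beta>c_t$, contradicting (P1). ∎

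This family also shows that the closure in Theorem 5.1 is needed. Reciprocal clustering is the limit of $\mathcal H^c$ as $c\to\infty$, so it is a consensus of $\{\mathcal H^c:c<\infty\}$. It is not a weighted join of that ensemble, because $u^{\mathrm R}/u^{\mathrm{NR}}$ is unbounded.

**Example 5.5.** The robust method $\mathcal H^\omega$ applied to economic data in [1] is represented by a triangle $\omega$ with dissimilarity $1$ in one direction and $3$ in the other. It satisfies $u^\omega\le u^{\mathrm R}\le3u^\omega$, and the factor $3$ is attained on $\omega$ itself. On a triangle with dissimilarities $1$ and $\beta\geq 1$, we have $u^\omega\ge\beta/3$, while $u^{\mathrm{SR}(t)}=u^{\mathrm{NR}}=1$ for $t\ge3$. All weights in (5.1) other than $c_2$ are therefore infinite, and $u^\vee=u^{\mathrm R}$. By Theorem 5.2, the best factor with which $\mathcal H^\omega$ can be approximated from all the semi-reciprocal dendrograms is exactly $3$. The reciprocal dendrogram alone achieves it.

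## 6. Restoring robustness by re-clustering

The results above concern procedures that run the ensemble once. If it may be run again on subnetworks, there is a natural way to repair an admissible method $\mathcal K$ that is not excisive. It parallels the iteration that makes a preradical idempotent [14, Chapter VI].

Fix a resolution $\delta>0$ and start from the partition $\{X\}$. In each *round*, replace every block $B$ by the clusters of $u^{\mathcal K}_{N|_B}$ at resolution $\delta$. The partition stops changing after at most $|X|-1$ rounds.

Let $h^{\mathcal K}(N)$ be the largest value of $u^{\mathcal K}_N$. Call a set $B$ *cohesive* at resolution $\delta$ if $h^{\mathcal K}(N|_B)\le\delta$, and define

$$u^{\mathcal K^\infty}_N(x,x'):=\min\{h^{\mathcal K}(N|_B):x,x'\in B\subseteq X\}.\tag{6.1}$$

**Proposition 6.1.** *The method $\mathcal K^\infty$ is admissible and excisive, and its clusters at resolution $\delta$ are the final blocks of the re-clustering procedure. If $\mathcal K$ satisfies (P2) and (P3), then $\mathcal K^\infty$ is robust.*

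*Proof.* By (A2), unions of overlapping cohesive sets are cohesive, and so are images of cohesive sets under reducing maps. This gives the strong triangle inequality and (A2) for $\mathcal K^\infty$. Also $u^{\mathcal K^\infty}\ge u^{\mathcal K}$, with equality on two-node networks, which gives positivity and (A1). A minimizing set in (6.1) lies in every $\mathcal K^\infty$-cluster that contains $x$ and $x'$, which gives (P1).

No round splits a cohesive set, and the final blocks are cohesive. The final blocks are therefore the maximal cohesive sets, which are the clusters of $\mathcal K^\infty$. Property (P2) passes directly to (6.1), and (P3) does so by Claim A.1. ∎

Strict consensus and convex combinations of robust methods are stable, by (A.1) and Claim A.1(b) below, so they can be repaired in this way. However, no such repair is quick on all inputs.

**Theorem 6.2.** *Let $\mathcal K$ be admissible. If $\mathcal K$ is excisive, then re-clustering always reaches its final partition after one round. Otherwise there are $\delta>0$ and $\kappa$ such that, for every $T\ge1$, some network with at most $\kappa T$ nodes has not reached its final partition at resolution $\delta$ after $T$ rounds.*

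The proof is in Appendix A.4. Together with Theorem 5.1, this gives a dichotomy for linear scale preserving consensus methods of finitely many robust methods. Each is either a weighted join, which needs no repair, or it needs linearly many rounds in the worst case.

## 7. Conclusion

We asked which robust methods can be computed from the dendrograms of other methods. For every ensemble of admissible, linear scale preserving methods, they are weighted joins of the members and their limits. The same formula is optimal for approximation. Excisiveness thus plays the role that independence plays in classical consensus theory, but it leads to unions of clusters where independence leads to intersections.

Two questions remain open. Our indistinguishable networks need not satisfy the triangle inequality, and we do not know whether Theorem 5.1 persists when inputs are restricted to quasi-metric spaces. We also do not know which robust methods become computable when the ensemble may be run on a bounded number of freely chosen subnetworks.

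## Appendix A. Relegated proofs

### A.1. Proof of Proposition 3.2

Let $\mathcal H$ have outputs $\mathrm{SL}(\lambda)$ with $\lambda=\min_jc_ju^j$, and discard the members of infinite weight. Since the least weight is $1$, axiom (A1) holds. Both (A2) and (P2) pass from the $u^j$ to $\lambda$, and then to $\mathrm{SL}(\lambda)$.

To prove (P1), let $B$ be a cluster of $u^{\mathcal H}_N$. Take distinct $x,x'\in B$ and put $\eta:=u^{\mathcal H}_N(x,x')$. There is a chain from $x$ to $x'$, necessarily inside $B$, in which each consecutive pair $y,y'$ has $c_ju^j_N(y,y')\le\eta$ for some $j$. The $\mathcal H_j$-cluster $B'$ of $y$ at resolution $\eta/c_j$ contains $y'$ and is contained in $B$. By (A2) and the excisiveness of $\mathcal H_j$,

$$u^j_{N|_B}(y,y')\le u^j_{N|_{B'}}(y,y')=u^j_N(y,y').$$

Hence $u^{\mathcal H}_{N|_B}(x,x')\le\eta$. The reverse inequality follows from (A2).

For (P3), let $N+t$ denote the network obtained by adding $t\ge0$ to every off-diagonal dissimilarity. As in Section 6, $h^{\mathcal K}(N)$ is the largest value of $u^{\mathcal K}_N$.

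**Claim A.1.** *Let $\mathcal K$ be admissible and let $L\ge1$.*

*(a) If $\mathcal K$ is stable with constant $L$, then $h^{\mathcal K}(N+t)\le h^{\mathcal K}(N)+Lt$ for all $N$ and $t$.*

*(b) If $u^{\mathcal K}_{N+t}\le u^{\mathcal K}_N+Lt$ for all $N$ and $t$, then $\mathcal K$ is stable with constant $L$.*

*Proof.* The largest dissimilarities of two networks differ by at most twice their distance, and $d_{\mathcal N}(N,N+t)\le t/2$. This proves (a).

For (b), let $R$ be a correspondence between $N$ and $N'$ with distortion $\eta$, and let $(x,y),(x',y')\in R$. If $x=x'$, then $u^{\mathcal K}_{N'}(y,y')\le\eta$ by (2.1). Otherwise, choose a map with graph contained in $R$ that sends $x$ to $y$ and $x'$ to $y'$. This map is reducing from $N+\eta$ to $N'$. In both cases $u^{\mathcal K}_{N'}(y,y')\le u^{\mathcal K}_N(x,x')+L\eta$. Exchanging the two networks shows that $R$ has distortion at most $L\eta$ between the outputs. ∎

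Let $L_j\ge1$ be a stability constant of $\mathcal H_j$. Given $x\ne x'$, let $B$ be their $\mathcal H_j$-cluster at resolution $u^j_N(x,x')$. By (A2), Claim A.1(a), and (P1),

$$u^j_{N+t}(x,x')\le h^{\mathcal H_j}(N|_B+t)\le h^{\mathcal H_j}(N|_B)+L_jt=u^j_N(x,x')+L_jt.\tag{A.1}$$

Therefore $u^{\mathcal H}_{N+t}\le u^{\mathcal H}_N+t\max_jc_jL_j$, and Claim A.1(b) gives (P3). ∎

### A.2. Proof of Proposition 4.2

By the choice of $M$, a map from $N^\bullet$ or $N^\circ$ to $N$, or to the network of a connector, is reducing as soon as it is reducing on $X$ and on each copy.

*Part (i).* Map $X$ identically, and map each copy to $N$ by the map that witnesses compatibility of its connector. These maps agree at the junctions, so together they form a reducing map to $N$. This gives the inequality. For $N^\bullet$, the inclusion of $N$ is also reducing, which gives equality.

*Part (ii).* The inclusion of each copy is reducing, so $\hat u(p_{i-1},p_i)\le u^{\mathcal K}(C)$. The first assertion follows from the strong triangle inequality.

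For the second assertion, fix an ear with connector $(W,a,b)$. For $1\le i<j\le5$ with $j-i$ odd, define the *fold* $f_{ij}$ from $\hat X$ to $W$ as follows.

- On $W^i$ and $W^j$, it is the canonical identification with $W$.
- The copies strictly between $W^i$ and $W^j$ are sent to the terminal whose role $p_i$ plays.
- All remaining nodes of $\hat X$ are sent to the other terminal, whose role $p_{i-1}$ plays.

Since $j-i$ is odd, $p_i$ and $p_{j-1}$ play the same role, and so do $p_{i-1}$ and $p_j$. The fold is thus well defined, and it is constant on $X$ and on every copy other than $W^i$ and $W^j$. Consequently it is reducing from both $N^\bullet$ and $N^\circ$.

For $1\le i\le4$, the fold $f_{i,i+1}$ sends $p_i$ to one terminal. It sends $X$ and all other junctions to the other terminal. Axiom (A2) now gives the second assertion.

*Part (iii).* By (i), (ii), and the hypothesis, both outputs equal $u^{\mathcal K}_N$ on $X\times X$. We show that all other values of $\hat u$ are obtained from these by formulas that are the same for $N^\bullet$ and $N^\circ$. We use the following consequence of the strong triangle inequality:

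$$\hat u(z,p)\le r\le\hat u(z,z')\quad\Longrightarrow\quad\hat u(z,z')=\max\big(r,\hat u(p,z')\big).\tag{A.2}$$

Let $S$ consist of $X$ and all junctions. First let $z$ be an inner junction of an ear with connector $C$ and initial node $p_0\in X$, and let $z'\in S\setminus\{z\}$. Part (ii) and (A.2) give

$$\hat u(z,z')=\max\big(u^{\mathcal K}(C),\hat u(p_0,z')\big).$$

At most two applications of this formula determine any value of $\hat u$ on $S\times S$.

Next, on each copy $W^i$ the function $\hat u$ equals $u^{\mathcal K}_W$. Indeed, the inclusion of the copy is reducing, and so is any fold involving the index $i$.

Finally, let $z$ be a nonterminal node of $W^i$ and let $z'\notin W^i$. Let $p$ be a terminal of $W^i$ closest to $z$ with respect to $u^{\mathcal K}_W$, and let $r:=u^{\mathcal K}_W(z,p)$. At least two indices $j\in\{1,\dots,5\}$ have parity opposite to $i$. We may therefore choose one such that $z'$ is not a nonterminal node of the copy $W^j$ of this ear. The fold with indices $i$ and $j$ sends $z'$ to a terminal, so $\hat u(z,z')\ge r$. By (A.2),

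$$\hat u(z,z')=\max\big(r,\hat u(p,z')\big).$$

If $z'\in S$, or if $p$ and $z'$ share a copy, then $\hat u(p,z')$ has already been determined. Otherwise, one more application of the last formula, with $z'$ in place of $z$, reduces it to a value on $S\times S$. ∎

### A.3. Proof of Theorems 5.1 and 5.2

Write $\lambda_N:=\inf_{\mathcal K\in\overline{\mathcal E}}c_{\mathcal K}u^{\mathcal K}_N$, with the weights (5.1). Then $u^{\mathcal H}_N\le\lambda_N$, and hence $u^{\mathcal H}_N\le\mathrm{SL}(\lambda_N)=u^\vee_N$. Both theorems rest on the next claim.

**Claim A.2.** *Let $x\ne x'$ be nodes of a network $N$, and let $0<\delta<u^\vee_N(x,x')$. Ears can be attached to $N$ so that $N^\bullet$ and $N^\circ$ are $\mathcal E$-indistinguishable and*

$$u^{\mathcal H}_{N^\bullet}(x,x')=u^{\mathcal H}_N(x,x'),\qquad u^{\mathcal H}_{N^\circ}(x,x')>\delta.$$

*Proof.* We choose ears for each pair $y\ne y'$ of nodes of $N$. If $\lambda_N(y,y')\le\delta$, attach one ear with connector $(N,y,y')$.

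Suppose instead that $\lambda_N(y,y')>\delta$. Every $\mathcal K\in\overline{\mathcal E}$ then has $c_{\mathcal K}>\delta/u^{\mathcal K}_N(y,y')$. By (5.1), some connector $C$ satisfies $u^{\mathcal H}(C)/u^{\mathcal K}(C)>\delta/u^{\mathcal K}_N(y,y')$. Since both methods satisfy (P2), we can rescale $C$ so that

$$u^{\mathcal K}(C)<u^{\mathcal K}_N(y,y')\qquad\text{and}\qquad u^{\mathcal H}(C)>\delta.\tag{A.3}$$

For fixed $C$, the first inequality is an open condition on $\mathcal K$. By compactness of $\overline{\mathcal E}$, there are finitely many connectors, all with $u^{\mathcal H}(C)>\delta$, such that every $\mathcal K$ satisfies (A.3) with one of them. For each of these connectors $C$, attach an ear from $y$ to $y'$ with the compatible connector $C'$ of (4.1). All these ears have $u^{\mathcal H}(C')>\delta$, and for every $\mathcal K$ at least one of them has $u^{\mathcal K}(C')=u^{\mathcal K}_N(y,y')$.

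Complete the construction with $M>\delta$. The hypothesis of Proposition 4.2(iii) holds for every $\mathcal K\in\mathcal E$, so the two networks are $\mathcal E$-indistinguishable. The equality for $N^\bullet$ is Proposition 4.2(i).

If $u^{\mathcal H}_{N^\circ}(x,x')\le\delta$, then by Proposition 4.3 the nodes $x$ and $x'$ are joined by ears whose connectors have $\mathcal H$-value at most $\delta$. Such ears were attached only to pairs with $\lambda_N\le\delta$. This would give $u^\vee_N(x,x')\le\delta$, contrary to the choice of $\delta$. ∎

*Proof of Theorem 5.2.* The outputs of $\mathcal E$ determine those of $\overline{\mathcal E}$, and hence determine $u^\vee_N$. Thus (b) implies (a).

Conversely, assume (a), and let $0<\delta<u^\vee_N(x,x')$. The function $\Phi$ returns the same result on the two networks of Claim A.2. Writing $v$ for its value at $(x,x')$, we obtain

$$\delta<u^{\mathcal H}_{N^\circ}(x,x')\le v\le\rho\,u^{\mathcal H}_{N^\bullet}(x,x')=\rho\,u^{\mathcal H}_N(x,x').$$

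Letting $\delta$ increase to $u^\vee_N(x,x')$ proves (b). ∎

*Proof of Theorem 5.1.* A weighted join of $\overline{\mathcal E}$ is a consensus of $\mathcal E$, because $\mathcal E$-indistinguishable networks are $\overline{\mathcal E}$-indistinguishable.

Conversely, if $\mathcal H$ is a consensus, then Theorem 5.2 with $\rho=1$ gives $u^{\mathcal H}=u^\vee$. Evaluating this identity on a two-node network shows that $\inf_{\mathcal K}c_{\mathcal K}=1$. The function $\mathcal K\mapsto c_{\mathcal K}$ is a supremum of continuous functions, so it is lower semicontinuous and attains its infimum on the compact set $\overline{\mathcal E}$. Hence $\mathcal H$ is a weighted join of $\overline{\mathcal E}$. The last assertion of the theorem now follows from Proposition 3.2. ∎

### A.4. Proof of Theorem 6.2

If $\mathcal K$ is excisive, then its clusters are cohesive, so the second round changes nothing.

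Conversely, suppose that every cluster of $\mathcal K$ is cohesive at its resolution. Let $x\ne x'$ lie in a cluster $B$, and let $B'\subseteq B$ be their cluster at resolution $u^{\mathcal K}_N(x,x')$. Then

$$u^{\mathcal K}_N(x,x')\le u^{\mathcal K}_{N|_B}(x,x')\le u^{\mathcal K}_{N|_{B'}}(x,x')\le u^{\mathcal K}_N(x,x'),$$

so $\mathcal K$ is excisive.

Hence, if $\mathcal K$ is not excisive, some network $W$ has a cluster at some resolution $\delta$ that is not cohesive. We work at this resolution from now on. Pick a node $a$ in that cluster, and let $D$ be the maximal cohesive set containing $a$. It is a proper subset of the cluster, so the cluster contains a node $b\notin D$. Let $Z$ be the set of nodes of $W$ outside $D$. We have $|Z|\ge2$, since otherwise the cluster would be all of $W$ and would be cohesive.

Take disjoint copies $Z_0,\dots,Z_T$ of the set $Z$. For each $1\le t\le T$ and each $v\in Z_{t-1}$, place a copy of $W$ at *level* $t$. In this copy, $Z$ is identified with $Z_t$, the node $a$ is identified with $v$, and the nodes of $D\setminus\{a\}$ are new. Two copies that share more than one node have the same level and agree on their intersection. Give all other pairs of distinct nodes a dissimilarity $M$ that exceeds $\delta$ and every dissimilarity of $W$.

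Let $N_t$ be the subnetwork consisting of $Z_0$ and the copies of level at most $t$. The network $N_T$ has at most $(T+1)|W|^2$ nodes. We show that $Z_0$ lies in one block after $T$ rounds on $N_T$, but not in the final partition.

*The set $Z_0$ survives $T$ rounds.* Let $b_s\in Z_s$ be the copy of $b$. In $N_t$, each copy of level $s\le t$ places its copy of $D$ in the cluster of $b_s$, by (A2). These copies of $D$ cover $Z_{s-1}$, which contains $b_{s-1}$. It follows that all nodes of $N_{t-1}$ lie in a single cluster of $N_t$. By (A2) and induction, after $i\le T$ rounds on $N_T$ the nodes of $N_{T-i}$ lie in a single block.

*No cohesive set contains $Z_0$.* Suppose that $B\supseteq Z_0$ is cohesive in $N_t$, where $t\ge1$. Collapse $N_{t-1}$ to $a$, and identify each copy of level $t$ with $W$. This is a reducing map from $N_t$ to $W$. The image of $B$ is cohesive and contains $a$, so it is contained in $D$. Thus $B$ avoids $Z_t$.

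Once $Z_t$ is removed, there is a reducing map to $N_{t-1}$ that fixes $N_{t-1}$ and collapses each level-$t$ copy of $D$ to its node $v\in Z_{t-1}$. The image of $B$ under this map is a cohesive set of $N_{t-1}$ containing $Z_0$. Repeating the argument shows that $Z_0$ itself is cohesive. This is impossible by (2.1), since $Z_0$ has at least two nodes and all their mutual dissimilarities equal $M>\delta$.

The theorem follows with $\kappa=2|W|^2$. ∎
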